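\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{{\rm d}}
\newcommand{\diam}{{\rm diam}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bP}{\bar{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\qed}{\hfill\rule{1.1ex}{1.1ex}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{First Moments Decide Consensus and Distributed Optimization\\ Over Dependent Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
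\maketitle

\begin{abstract}
We consider averaging dynamics and distributed subgradient descent over random networks that need not be independent, stationary, balanced, or periodically connected. We assume that the agents have self-loops and that the effect of the past on the expected future transition matrices fades uniformly, at any rate, as it does for every $\phi$-mixing network. We prove that the asymptotic structure of such a network is deterministic. The number of surviving opinions and the agents that carry them are non-random, and this number can be read off the expected transition matrices. In particular, consensus is reached almost surely if and only if it is reached in expectation. The equivalence fails for $\beta$-mixing networks, however fast they mix. When the memory is summable and the step-sizes are small on the mixing time-scale of the mean, we deduce that distributed subgradient descent converges almost surely to an optimizer if and only if an explicit deterministic, centralized recursion does. The proofs rest on a confinement result for martingales that stay close to a moving finite set.
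\end{abstract}

\section{Introduction}

Repeated local averaging underlies much of distributed computation \cite{TBA}, opinion dynamics \cite{DeGroot}, and distributed optimization \cite{NO09}. In distributed optimization, $n$ agents wish to minimize $F=\sum_{i=1}^n f_i$, where $f_i$ is known to agent $i$ alone. In the averaging-based solver of \cite{NO09}, each agent combines the estimates that it receives, using the weights of a row-stochastic matrix $W(t)$, and takes a local subgradient step. When links fail or are scheduled at random, $\{W(t)\}$ is a random process, and one has to decide whether the agents agree and what they agree on.

A recurring answer is that it suffices to look at expectations. For i.i.d.\ matrices with positive diagonals, almost sure consensus is decided by $\E[W(t)]$ \cite{TJ08,FZ08}, and there are similar criteria for stationary ergodic \cite{TJ10} and time-homogeneous Markovian \cite{MMB08} networks. For independent matrices with time-varying laws, Touri and Nedi\'c \cite[Theorem 7]{TN11} showed that the random chain is ergodic exactly when $\{\E[W(t)]\}$ is, provided that it has a feedback property and the expected matrices share a positive left eigenvector. Independent and adapted chains that are cut-balanced in expectation are treated in \cite{TN14,TL14}. In optimization, the early results require doubly stochastic weights \cite{LO11,LOF11}. Column-stochasticity in expectation was shown to be enough for i.i.d.\ weights in \cite{MBF17}. Aghajan and Touri \cite{AT20}, whose work is our starting point, extended this to dependent weights whose \emph{conditional} expectations are column-stochastic and connected over windows of a fixed length. Other works remove the imbalance by changing the algorithm \cite{NO15,LSY26}.

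The criteria above rely on time-homogeneity or on balance, either of which turns consensus into a question of connectivity. Without them, a network can be connected infinitely often and still not agree \cite{Moreau}, since opinions can be passed between agents without being mixed. In this generality, there are sufficient conditions \cite{SAJ15} and an equivalence for a model in which agents copy one another independently \cite{PVFT}. There is also the structure theory of Blackwell and Sonin \cite{Blackwell,Sonin}, brought to consensus in \cite{BM16}, which splits every deterministic chain into finitely many moving clusters. Applied to a random network, however, it gives clusters that depend on the whole sample path, including its infinite future.

In this paper, we show that these clusters are non-random as soon as the network has self-loops and forgets its past uniformly. We assume no rate of forgetting, and no stationarity, balance, or connectivity. It follows that consensus in expectation implies almost sure consensus. We then reduce the convergence of the solver to that of a deterministic recursion built from first moments.

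Dependence changes the nature of this problem. The expected transition matrices no longer form a semigroup. The criterion in terms of $\{\E[W(t)]\}$ is false even for $1$-dependent networks, and the correct criterion is false if the past is forgotten only on average. The obstruction is a network that shuffles opinions at random without mixing them, so that the agents agree in the mean but on no sample path. To exclude it, one cannot add up a decorrelation error at each step, because the mean may need arbitrarily many steps to mix. Our martingale lemma pays this error only once.

The remainder of the paper is arranged as follows. Section~\ref{sec:main} states the results and their implications. Section~\ref{sec:decouple} proves the key decoupling inequality. Section~\ref{sec:auto} applies it to the averaging dynamics, and Section~\ref{sec:opt} treats the solver. Section~\ref{sec:concl} lists open questions.

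\textbf{Notation and Basic Terminology:} We write $[n]\triangleq\{1,\ldots,n\}$, $e$ for the all-one vector, $e_j$ for the standard basis vectors, and $1_S$ for the indicator vector of $S\subseteq[n]$. Inequalities between vectors or matrices are entrywise. The Euclidean norm is $\|\cdot\|$. The $i$th row of a matrix $A$, regarded as a vector, is $A_i$, and $\|A\|_\infty\triangleq\max_i\|A_i\|_1$. For a row-stochastic $A=[a_{ij}]$, let
\[
\diam(A)\triangleq\max_{i,i'}\tfrac12\|A_i-A_{i'}\|_1,\qquad
\Lambda(A)\triangleq\min_{i,i'}\sum_{j}\min\{a_{ij},a_{i'j}\},\qquad
\kappa(A)\triangleq\sum_j\max_i a_{ij}.
\]
The function $\kappa$ is convex. It equals $1$ exactly when all the rows agree, and it equals $r$ when the rows are copies of $r$ vectors with disjoint supports. For $\bx\in(\R^m)^n$, let $\dd(\bx)\triangleq\max_{i,j}\|\bx_i-\bx_j\|$. We use the classical relations (see \cite{Hajnal,AT20})
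\[
\diam(A)=1-\Lambda(A),\qquad \diam(AB)\le\diam(A)\diam(B),\qquad \dd(A\bx)\le\diam(A)\dd(\bx).
\]
All random objects live on one probability space with a filtration $\{\F(t)\}_{t\ge0}$, which generates $\F(\infty)$. Relations between random variables are meant almost surely.

\section{Problem Formulation and Main Results}\label{sec:main}
This section describes the model and states the theorems. Their proofs occupy Sections~\ref{sec:decouple}--\ref{sec:opt}.

\subsection{General Framework}
Let $\{W(t)\}_{t\ge1}$ be a given sequence of $n\times n$ row-stochastic matrices adapted to $\{\F(t)\}$. For $t\ge s\ge0$, define the transition matrix and its mean by
\[
\Phi(t,s)\triangleq W(t)\cdots W(s+1),\qquad \bP(t,s)\triangleq\E[\Phi(t,s)],
\]
with $\Phi(s,s)=I$. The averaging dynamics is $\bx(t+1)=W(t+1)\bx(t)$. A sample path of the chain is \emph{ergodic} if $\lim_{t\to\infty}\diam(\Phi(t,s))=0$ for all $s$, i.e., if the agents reach consensus from every initial time and state. The chain is \emph{ergodic in expectation} if $\lim_{t\to\infty}\diam(\bP(t,s))=0$ for all $s$. This says only that $\E[\bx_i(t)]-\E[\bx_j(t)]\to0$ for every deterministic initial condition.

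For the optimization problem we make the usual assumption.
\begin{assumption}[Assumption on the Objective Function]\label{as:f}
Each $f_i:\R^m\to\R$ is convex, its subgradients have norm at most $L$, and $\mathcal{Z}\triangleq\arg\min F$ is non-empty.
\end{assumption}
The averaging-based solver is
\begin{equation}\label{eq:solver}
\bx_i(t+1)=\sum_{j=1}^n w_{ij}(t+1)\bx_j(t)-\alpha(t)\bg_i(t),
\end{equation}
where $\bg_i(t)\in\partial f_i(\bx_i(t))$ is $\F(t)$-measurable. The step-sizes $\alpha(t)\ge0$, the initial time, and the initial state are deterministic.

\subsection{Our Contribution}
We make two assumptions on the network.
\begin{assumption}[Self-Loop Assumption]\label{as:loop}
There is $\gamma\in(0,1)$ such that $w_{ii}(t)\ge\gamma$ for all $i$ and $t$.
\end{assumption}
\begin{assumption}[Forgetting Assumption]\label{as:forget}
There is a deterministic non-increasing sequence $\varphi(\ell)\to0$ such that, for all $s,\ell\ge0$ and $t\ge s+\ell$,
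\[
\big\|\E[\Phi(t,s+\ell)\mid\F(s)]-\bP(t,s+\ell)\big\|_\infty\le\varphi(\ell).
\]
\end{assumption}
Our main result describes the limiting behavior of every such network.

\begin{theorem}\label{thm:structure}
Under Assumptions \ref{as:loop} and \ref{as:forget}, there are a non-random integer $r\in[n]$ and, for each $t$, non-random agents $j_1(t),\ldots,j_r(t)$ and non-random disjoint sets $J_1(t),\ldots,J_r(t)\subseteq[n]$ with the following properties.
\begin{enumerate}[(a)]
\item Almost surely, $\pi^k(s)\triangleq\lim_{t\to\infty}\Phi_{j_k(t)}(t,s)$ exists for all $s$ and all $k\in[r]$.
\item Almost surely, for all $s$ and $i$, the distance from $\Phi_i(t,s)$ to the convex hull of $\pi^1(s),\ldots,\pi^r(s)$ tends to zero as $t\to\infty$.
\item For each $k\in[r]$, $\sum_{j\in J_k(s)}\pi^k_j(s)\to1$ in probability as $s\to\infty$.
\item Almost surely,
\[
\lim_{s\to\infty}\lim_{t\to\infty}\kappa(\Phi(t,s))=r=\lim_{s\to\infty}\limsup_{t\to\infty}\kappa(\bP(t,s)).
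\]
\end{enumerate}
In particular, if the chain is ergodic in expectation, then it is ergodic almost surely. Otherwise, it is ergodic with probability zero.
\end{theorem}

Thus the opinion held at time $t$ by agent $j_k(t)$ converges, and all opinions approach the convex hull of these $r$ limits. After a late start $s$, the $k$th limit is essentially an average of the initial opinions in $J_k(s)$. The values of the limits are random, but their number, the agents that hold them, and the agents that form them are not.

The next result shows that the network also mixes on the same time-scale as its mean. Call $[a,b]$, with $a<b$, a \emph{$\theta$-window} if $\Lambda(\bP(b,a))\ge\theta$. A window may have any length, and an ergodic-in-expectation chain has infinitely many non-overlapping $\frac12$-windows.

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{as:loop} and \ref{as:forget}, for each $\theta\in(0,1]$ there is an integer $K$, depending only on $n,\gamma,\varphi$, and $\theta$, such that if $[s,t]$ contains $k$ non-overlapping $\theta$-windows, then
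\[
\E[\diam(\Phi(t,s))\mid\F(s)]\le4^{-\lfloor k/K\rfloor}.
\]
\end{theorem}

In the other direction, $\diam(\bP(t,s))\le\E[\diam(\Phi(t,s))]$ by convexity. For the solver, we measure the step-sizes on the time-scale of the windows.

\begin{assumption}[Assumption on Step-size and Memory]\label{as:step}
We have $\sum_\ell\varphi(\ell)<\infty$. There are $\theta>0$ and deterministic times $0=t_0<t_1<\cdots$ such that each $[t_k,t_{k+1}]$ is a $\theta$-window and
\[
\sum_{k=0}^\infty A_k^2<\infty,\qquad\text{where } A_k\triangleq\sum_{t=t_k}^{t_{k+1}-1}\alpha(t).
\]
\end{assumption}
For windows of bounded length, the last condition is $\sum_t\alpha^2(t)<\infty$. By Theorem~\ref{thm:rate}, the chain is now ergodic almost surely. Hence $\lim_{t\to\infty}\bP(t,s)=e\bar\pi^T(s)$ for deterministic stochastic vectors $\bar\pi(s)$. They define the centralized recursion
\begin{equation}\label{eq:central}
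y(t+1)=y(t)-\alpha(t)\sum_{i=1}^n\bar\pi_i(t+1)\tilde g_i(t),\qquad \tilde g_i(t)\in\partial f_i(y(t)).
\end{equation}

\begin{theorem}\label{thm:opt}
Under Assumptions \ref{as:f}--\ref{as:step}, the following are equivalent for any closed set $\mathcal{C}\subseteq\R^m$, and in particular for $\mathcal{C}=\mathcal{Z}$.
\begin{enumerate}[(i)]
\item For every initial time, initial state, and choice of subgradients in \eqref{eq:solver}, all the $\bx_i(t)$ converge almost surely to a common random point of $\mathcal{C}$.
\item For every initial time, initial state, and choice of subgradients in \eqref{eq:central}, $y(t)$ converges to a point of $\mathcal{C}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:opt}
Under Assumptions \ref{as:f}--\ref{as:step}, suppose that $\sum_t\alpha(t)=\infty$ and $\sum_kD_k<\infty$, where
\[
D_k\triangleq\Big\|\sum_{t=t_k}^{t_{k+1}-1}\alpha(t)\big(\bar\pi(t+1)-\tfrac1ne\big)\Big\|_1.
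\]
Then all the agents in \eqref{eq:solver} converge almost surely to a common optimizer.
\end{corollary}

For example, $D_k=0$ if the \emph{expected} states of the averaging dynamics converge to the initial average. This unconditional property and the windows of the mean take the place of the conditional column-stochasticity and conditional $B$-connectivity of \cite{AT20}. Neither result contains the other, since \cite{AT20} allows the network to remember its past forever. We now discuss the scope of the theorems.

\textbf{1. Networks that are covered}: If $\{W(t)\}$ is $\phi$-mixing \cite{Bradley}, then Assumption~\ref{as:forget} holds for its natural filtration, with $\varphi$ twice the mixing coefficient. This includes all finitely dependent networks. It also includes $W(t)=W_t(\xi(t))$, where $\xi$ is a finite irreducible aperiodic Markov chain and the maps $W_t$ vary arbitrarily with time. In that case $\varphi$ decays geometrically. Token-passing gossip and Markovian link failures on a time-varying graph are of this type. The assumption constrains first moments only. For instance, $\varphi\equiv0$ whenever $\E[W(t)\mid\F(t-1)]$ is deterministic, as in the link-failure model of \cite{AT20}.

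\textbf{2. Bursty link failures}: Theorem~\ref{thm:opt} identifies what the solver computes when failures have memory. The answer is not determined by $\E[W(t)]$.
\begin{example}\label{ex:burst}
Let $n=2$, and let $w_{12}(t)$ and $w_{21}(t)$ be independent stationary processes, each uniform on $\{0,\frac12\}$. Suppose that $w_{21}$ is i.i.d.\ and that $w_{12}$ is a Markov chain with one-step correlation $\rho\in[0,1)$. Then $\E[W(t)]$ is doubly stochastic, but a calculation in the Appendix gives $\bar\pi_1=\frac{4-2\rho}{8-5\rho}$. With $\alpha(t)=1/(t+1)$, the solver therefore converges almost surely to a minimizer of $\bar\pi_1f_1+\bar\pi_2f_2$ whenever one exists. The two weights are equal only if $\rho=0$.
\end{example}

\textbf{3. Sharpness}: The self-loop assumption cannot be dropped, because i.i.d.\ uniform permutation matrices are ergodic in expectation but never ergodic. The next result, proved in the Appendix, shows that $\bP$ cannot be replaced by the product of the expected matrices. It also shows that forgetting must be uniform: any uniform rate suffices, but no rate on average does.
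\begin{proposition}\label{prop:sharp}
Each of the following occurs for a chain with $n=3$ that satisfies Assumption~\ref{as:loop} and is ergodic with probability zero.
\begin{enumerate}[(a)]
\item Assumption~\ref{as:forget} holds with $\varphi(\ell)=0$ for $\ell\ge1$, and the deterministic chain $\{\E[W(t)]\}$ is ergodic.
\item The chain is ergodic in expectation. Moreover, for an arbitrary prescribed sequence $\beta(\ell)>0$, both its $\beta$-mixing coefficient across a gap of $\ell$ steps and the expectation of the left-hand side in Assumption~\ref{as:forget} are at most $\beta(\ell)$.
\end{enumerate}
\end{proposition}

\section{A Decoupling Inequality for Averaging Dynamics}\label{sec:decouple}
Assumptions \ref{as:loop} and \ref{as:forget} are in force in Sections~\ref{sec:decouple}--\ref{sec:opt}. By a \emph{solution} started at time $s$ we mean a column $x(t)=\Phi(t,s)e_j\in[0,1]^n$, $t\ge s$. There are countably many solutions. For a given solution and $s\le u\le t$, let
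\begin{equation}\label{eq:sigma}
\sigma_i(t,u)\triangleq\sum_j\Phi_{ij}(t,u)(x_j(u)-x_i(t))^2=\min_{c\in[0,1]}\sum_j\Phi_{ij}(t,u)(x_j(u)-c)^2\in[0,1].
\end{equation}
This is the variance of the opinions at time $u$ that are averaged into $x_i(t)$. Part (a) of the next lemma is the quadratic comparison identity of \cite{TN14}.

\begin{lemma}\label{lem:energy}
Let $s\le u\le t$, let $\mu(u),\mu(t)$ be stochastic vectors with $\mu^T(u)=\mu^T(t)\Phi(t,u)$, and let $V(\cdot)\triangleq\sum_i\mu_i(\cdot)x_i^2(\cdot)$. Then
\begin{enumerate}[(a)]
\item $V(u)-V(t)=\sum_i\mu_i(t)\sigma_i(t,u)$,
\item $\mu(u)\ge\gamma^{t-u}\mu(t)$, and
\item $\sigma_i(t,u)\ge\gamma^{t-u}(x_i(t)-x_i(u))^2$.
\end{enumerate}
\end{lemma}
\pf For (a), write $\sigma_i(t,u)=\sum_j\Phi_{ij}(t,u)x_j^2(u)-x_i^2(t)$. Parts (b) and (c) follow from $\Phi(t,u)\ge\gamma^{t-u}I$. \qed

The goal of this section is to show that if the \emph{random} weights $\Phi_{ij}$ only combine opinions that are nearly equal, then the same is true of the \emph{mean} weights $\bP_{ij}$. The main step is a fact about martingales. A martingale with small increments that stays close to a deterministic set of $N$ points cannot travel far, however those points move and however long it runs. The doubling recursion in its proof is modeled on the pebble games of \cite{Bennett,CDG}.

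\begin{lemma}\label{lem:confine}
Let $\eps\in(0,1]$, $c\in\R$, and $R_N\triangleq(6\cdot2^N-4)\eps$ for integers $N\ge0$. Let $p(0),\ldots,p(T)$ be a $[0,1]$-valued martingale, $\tau$ a stopping time (possibly infinite), and $\Sigma(0),\ldots,\Sigma(T)$ deterministic finite subsets of $\R$. Suppose that
\begin{enumerate}[(i)]
\item $|p(0)-c|\le\eps$;
\item on $\{u<\tau\}$, we have $\dist(p(u),\Sigma(u))\le\eps$ and, if $u\ge1$, $|p(u)-p(u-1)|\le\eps$;
\item for each $u<T$, $\Sigma(u)$ has at most $N$ points in $(c-R_N-\eps,c+R_N+\eps)$.
\end{enumerate}
Let $\A_t$ be the event that $|p(u)-c|\ge R_N$ for some $u\le t$ with $u<\tau$. Then
\[
P(\A_T)\le(4/\eps)^NP(\tau\le T).
\]
\end{lemma}
\pf We use induction on $N$. By (i), $P(\A_0)=0$. If $N=0$ and $T\ge1$, then conditions (i)--(iii) at $u=0$ force $\tau=0$, so $P(\A_T)=0$.

Let $N\ge1$, $\delta\triangleq P(\tau\le T)$, and $M\triangleq(4/\eps)^{N-1}\ge1$. We may assume that $M\delta\le\eps/4$, as otherwise the claimed bound exceeds one. We prove that $P(\A_t)\le M\delta$ by a second induction, on $t\le T$.

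Suppose that this holds at all times $u<t$, and fix such a $u$. The event $\B\triangleq\{u<\tau\}\setminus\A_u$ has probability at least $1-\eps/2\ge1/2$. Since $p(u)-p(0)$ has mean zero and absolute value at most one,
\[
\big|\E[(p(u)-p(0))1_{\B}]\big|\le\eps/2\le\eps P(\B).
\]
Hence $\B\cap\{p(u)\le p(0)+\eps\}$ has positive probability. On this event, $c-R_N<p(u)\le c+2\eps$. By (ii), the \emph{deterministic} set $\Sigma(u)$ therefore has a point in $(c-R_N-\eps,c+3\eps]$. So it has at most $N-1$ points in $(c+3\eps,c+R_N+\eps)$. By symmetry, it has at most $N-1$ points in $(c-R_N-\eps,c-3\eps)$. Because $R_N=2R_{N-1}+4\eps$, these two intervals have radius $R_{N-1}+\eps$ and centers
\[
c_\pm\triangleq c\pm(R_{N-1}+4\eps).
\]

Let $\tau'$ be the first $u<\tau$ with $|p(u)-c|\ge R_{N-1}+4\eps$. For $v\le t$, let $\B_{v,\pm}\triangleq\{\tau'=v,\ \pm(p(v)-c)>0\}$. These events are disjoint, they cover $\A_t$, and $\B_{v,\pm}$ is determined at time $v$. On $\B_{v,\pm}$, the increment bound gives $|p(v)-c_\pm|\le\eps$. On $\B_{v,\pm}\cap\A_t$, there is $u\in[v,t]$ with $u<\tau$ and
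\[
|p(u)-c_\pm|\ge R_N-R_{N-1}-4\eps=R_{N-1}.
\]
Conditionally on $\B_{v,\pm}$, the martingale $p(v),\ldots,p(t)$ satisfies the hypotheses of the lemma with $N-1$ and center $c_\pm$. Thus $P(\A_t\cap\B_{v,\pm})\le MP(\{\tau\le t\}\cap\B_{v,\pm})$. Summing over $v$ and the sign gives $P(\A_t)\le M\delta$. \qed

We use this to show that the network cannot act as a random switch: a transition probability that is nearly $\{0,1\}$-valued is nearly deterministic.

\begin{lemma}\label{lem:switch}
For each $\eta\in(0,1]$, there are $\ell$ and $C$, depending only on $\eta,n,\gamma$, and $\varphi$, such that for all $b\ge a\ge\ell$, $i\in[n]$, and $S\subseteq[n]$, the variable $G\triangleq\sum_{j\in S}\Phi_{ij}(b,a)$ satisfies
\[
\E\big[|G-\E[G]|\ \big|\ \F(a-\ell)\big]\le\eta+C\,\E\big[\min\{G,1-G\}\ \big|\ \F(a-\ell)\big].
\]
\end{lemma}
\pf Let $N=2^n$ and $\eps=\eta/(6\cdot2^N)$, so that $R_N\le\eta$. Choose $\ell$ with $\varphi(\ell)\le\eps/4$. For an integer $u$, let $u^*$ be the point of $[a,b]$ nearest to $u$, and put
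\[
y(u)\triangleq\Phi(u^*,a)1_S,\qquad\mu(u)\triangleq\Phi_i(b,u^*),\qquad\bar\mu(u)\triangleq\E[\mu(u)].
\]
Then $G=\mu^T(u)y(u)$ for all $u$. For $u\ge a-\ell$, we have
\begin{equation}\label{eq:mu}
\big\|\E[\mu(u+\ell)\mid\F(u)]-\bar\mu(u+\ell)\big\|_1\le\eps/4.
\end{equation}
This is Assumption~\ref{as:forget} if $u+\ell\le b$, and otherwise $\mu(u+\ell)=e_i$.

Let $\chi\in\{0,1\}$ be obtained by rounding $G$, and $\hat y(u)\in\{0,1\}^n$ by rounding the entries of $y(u-1)$, with ties rounded up. The numbers $y_j(u-1)-\chi$ all have the same sign, so
\[
\sum_j\mu_j(u-1)|y_j(u-1)-\chi|=|G-\chi|=\min\{G,1-G\}.
\]
Moreover, $|\hat y_j(u)-\chi|\le2|y_j(u-1)-\chi|$, and $\mu(u+\ell)\le\gamma^{-\ell-1}\mu(u-1)$ by Lemma~\ref{lem:energy}-(b). Therefore,
\begin{equation}\label{eq:round}
|G-\mu^T(u+\ell)\hat y(u)|\le|G-\chi|+\sum_j\mu_j(u+\ell)|\hat y_j(u)-\chi|\le Z\triangleq3\gamma^{-\ell-1}\min\{G,1-G\}.
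\end{equation}

For $a-\ell\le u\le b$, consider the martingales $p(u)\triangleq\E[G\mid\F(u)]$ and $z(u)\triangleq\E[Z\mid\F(u)]$, and let $q(u)\triangleq\bar\mu^T(u+\ell)\hat y(u)$. Then $q(u)$ lies in the deterministic set
\[
\Sigma(u)\triangleq\{\bar\mu^T(u+\ell)1_{S'}:S'\subseteq[n]\},
\]
which has at most $N$ points. The vector $\hat y(u)$ is known at time $u-1$. So we may take conditional expectations in \eqref{eq:round} at either time $u$ or time $u-1$, and \eqref{eq:mu} and the tower rule give
\[
|p(v)-q(u)|\le\eps/4+z(v)\qquad\text{for } v\in\{u-1,u\},\ v\ge a-\ell.
\]
Let $\tau$ be the first $u$ with $z(u)>\eps/4$. The last display gives condition (ii) of Lemma~\ref{lem:confine} on the time interval $[a-\ell,b]$. Condition (i) holds with $c=\E[G]$, by \eqref{eq:mu} at $u=a-\ell$. Condition (iii) is clear.

These properties persist if we condition on an event of positive probability in $\F(a-\ell)$. Write $P'$ and $\E'$ for the conditioned law. Doob's inequality gives $P'(\tau\le b)\le(4/\eps)\E'[Z]$. Since $p(b)=G$, Lemma~\ref{lem:confine} yields
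\[
\E'|G-c|\le R_N+\big(1+(4/\eps)^N\big)P'(\tau\le b)\le\eta+2(4/\eps)^{N+1}\E'[Z].
\]
As the event was arbitrary, the lemma holds with $C=6\gamma^{-\ell-1}(4/\eps)^{N+1}$. \qed

We can now prove the main result of this section. Its constants do not depend on $b-a$.

\begin{lemma}\label{lem:decouple}
For each $\eta\in(0,1]$, there are $\ell$ and $C\ge1$, depending only on $\eta,n,\gamma$, and $\varphi$, such that for every solution started at time $s$, all $b\ge a\ge s+\ell$, and all $i\in[n]$,
\[
\sum_j\bP_{ij}(b,a)\,\E\big[|x_i(b)-x_j(a-\ell)|\ \big|\ \F(s)\big]\le\eta+C\,\E[\sigma_i(b,a-\ell)\mid\F(s)].
\]
\end{lemma}
\pf Take $\ell$ and $C_0$ from Lemma~\ref{lem:switch} with $\eta/2$ in place of $\eta$. Let $C_1=C_0+1$ and $\Delta_j\triangleq|x_i(b)-x_j(a-\ell)|$. For $\lambda\in(0,1)$, define
\[
S_\lambda\triangleq\{j:x_j(a-\ell)>\lambda\},\quad \chi_\lambda\triangleq1_{\{x_i(b)>\lambda\}},\quad
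G_\lambda\triangleq\sum_{j\in S_\lambda}\Phi_{ij}(b,a),\quad \bar G_\lambda\triangleq\sum_{j\in S_\lambda}\bP_{ij}(b,a).
\]
The set $S_\lambda$ is $\F(a-\ell)$-measurable and takes finitely many values, so Lemma~\ref{lem:switch} applies to it. Since $\min\{G_\lambda,1-G_\lambda\}\le|G_\lambda-\chi_\lambda|$, the triangle inequality gives
\[
\E\big[|\bar G_\lambda-\chi_\lambda|\ \big|\ \F(s)\big]\le\eta/2+C_1\E\big[|G_\lambda-\chi_\lambda|\ \big|\ \F(s)\big].
\]
For any stochastic vector $\nu$, we have
\[
\int_0^1\Big|\sum_{j\in S_\lambda}\nu_j-\chi_\lambda\Big|\,d\lambda=\sum_j\nu_j\int_0^1|1_{\{j\in S_\lambda\}}-\chi_\lambda|\,d\lambda=\sum_j\nu_j\Delta_j.
\]
Integrating over $\lambda$, we obtain
\[
\sum_j\bP_{ij}(b,a)\E[\Delta_j\mid\F(s)]\le\eta/2+C_1\E\Big[\sum_j\Phi_{ij}(b,a)\Delta_j\ \Big|\ \F(s)\Big].
\]
Finally, $\Delta_j\le\eta'+\Delta_j^2/\eta'$ with $\eta'=\eta/(2C_1)$, and $\Phi(b,a)\le\gamma^{-\ell}\Phi(b,a-\ell)$. This proves the claim with $C=2C_1^2\gamma^{-\ell}/\eta$. \qed

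\section{Autonomous Averaging Dynamics}\label{sec:auto}
In this section we prove Theorems \ref{thm:structure} and \ref{thm:rate}. An \emph{absolute probability sequence} of a sample path is a sequence of stochastic vectors with $\pi^T(s)=\pi^T(t)\Phi(t,s)$ for all $t\ge s$. We construct such sequences as weak limits, so that they inherit the forgetting property.

\begin{lemma}\label{lem:weak}
Every deterministic sequence of times $b_h\to\infty$ has a subsequence along which, for every $s$, $\Phi(b_h,s)$ converges weakly in $L^2$ to an $\F(\infty)$-measurable matrix $\Pi(s)$. For any deterministic stochastic vector $\nu$, the vectors $\pi(s)=\Pi^T(s)\nu$ almost surely form an absolute probability sequence, and
\begin{equation}\label{eq:piforget}
\big\|\E[\pi(s+\ell)\mid\F(s)]-\E[\pi(s+\ell)]\big\|_1\le\varphi(\ell)\qquad\text{for all } s,\ell\ge0.
\end{equation}
\end{lemma}
\pf The subsequence exists by weak compactness and a diagonal argument. Row-stochasticity and the bound in Assumption~\ref{as:forget} define closed convex subsets of $L^2$, so they pass to weak limits. Multiplication by the bounded matrix $\Phi(t,s)$ is weakly continuous, so $\Pi(s)=\Pi(t)\Phi(t,s)$. \qed

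\noindent{\it Proof of Theorem \ref{thm:structure}:} We proceed in six steps.

\emph{Step 1: a dominating sequence.} Apply Lemma~\ref{lem:weak} to the sequence of all times, with $\nu=\frac1ne$, and call the resulting absolute probability sequence $\mu$. Let $M_j(s)\triangleq\inf_{t\ge s}\max_i\Phi_{ij}(t,s)$. The inequality $\sum_i\Phi_{ij}(t,s)\ge M_j(s)$ passes to the weak limit, so $n\mu_j(s)\ge M_j(s)$. Every absolute probability sequence $\pi'$ satisfies $\pi'_j(s)\le M_j(s)$. Hence, on almost every sample path,
\begin{equation}\label{eq:dom}
\pi'(s)\le n\mu(s)\quad\text{for all } s \text{ and all absolute probability sequences } \pi'.
\end{equation}

\emph{Step 2: rows that average nearly equal opinions.} For a solution $x$, let $V(t)=\sum_i\mu_i(t)x_i^2(t)$, which is non-increasing by Lemma~\ref{lem:energy}-(a). Put $v(u)\triangleq\E[V(u)]-\lim_t\E[V(t)]$. Then $v(u)\to0$, and
\begin{equation}\label{eq:v}
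\E\Big[\sum_i\mu_i(t)\sigma_i(t,u)\Big]\le v(u)\qquad\text{for } t\ge u.
\end{equation}
As there are countably many solutions, we can choose times $b_h\to\infty$ such that $\gamma^{-h}v(b_h)\to0$ for all of them. Let $\nu(h)\triangleq\mu(b_h+h)$. By \eqref{eq:v}, Lemma~\ref{lem:energy}-(c), and the Cauchy--Schwarz inequality, applied to each column,
\begin{equation}\label{eq:lag}
\lim_{h\to\infty}\E\Big[\sum_i\nu_i(h)\|\Phi_i(b_h+h,s)-\Phi_i(b_h,s)\|_1\Big]=0\qquad\text{for every } s.
\end{equation}
From now on, $h$ runs along a subsequence on which $\E[\nu(h)]$ converges to some $\bar\nu$ and each row $\Phi_i(b_h,s)$ converges weakly to some $\pi^{(i)}(s)$, as in Lemma~\ref{lem:weak}. Let $\bar\pi^{(i)}(s)\triangleq\E[\pi^{(i)}(s)]$ and $\mathcal{I}\triangleq\{i:\bar\nu_i>0\}$.

Fix a solution and a time $u$. By \eqref{eq:sigma}, $\sigma_i(t,u)$ is a $1$-Lipschitz function of $\Phi_i(t,u)$ in $\|\cdot\|_1$. So \eqref{eq:v} and \eqref{eq:lag} give $\limsup_h\E[\sum_i\nu_i(h)\sigma_i(b_h,u)]\le v(u)$. Since $\sigma_i(b_h,u)\in[0,1]$ is $\F(b_h)$-measurable, \eqref{eq:piforget} allows us to replace $\nu(h)$ by its mean at a cost of at most $\varphi(h)\to0$. Thus
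\begin{equation}\label{eq:pure}
\limsup_{h\to\infty}\E[\sigma_i(b_h,u)]\le v(u)/\bar\nu_i\qquad\text{for } i\in\mathcal{I}.
\end{equation}

\emph{Step 3: strong convergence and a dichotomy.} Fix a solution, $i\in\mathcal{I}$, and $\eta\in(0,1]$, and take $\ell,C$ from Lemma~\ref{lem:decouple}. Weak convergence gives $\bP_i(b_h,a)\to\bar\pi^{(i)}(a)$. By Lemma~\ref{lem:decouple} and \eqref{eq:pure}, for all sufficiently large $a$,
\begin{equation}\label{eq:cauchy}
\limsup_{h\to\infty}\sum_j\bar\pi^{(i)}_j(a)\,\E|x_i(b_h)-x_j(a-\ell)|\le\eta+Cv(a-\ell)/\bar\nu_i\le2\eta.
\end{equation}
The triangle inequality now gives $\limsup_{h,h'\to\infty}\E|x_i(b_h)-x_i(b_{h'})|\le4\eta$. As $\eta$ is arbitrary, $x_i(b_h)$ converges in $L^1$ to some $c_i$, which must be its weak limit. Hence $\Phi_i(b_h,s)\to\pi^{(i)}(s)$ in $L^1$ for all $s$ and all $i\in\mathcal{I}$.

We may therefore replace $x_i(b_h)$ by $c_i$ in \eqref{eq:cauchy}. Adding the resulting inequalities for $i,i'\in\mathcal{I}$, we get
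\[
\E|c_i-c_{i'}|\cdot\limsup_{a\to\infty}\sum_j\min\{\bar\pi^{(i)}_j(a),\bar\pi^{(i')}_j(a)\}\le4\eta.
\]
This holds for every $\eta$ and every solution. So either $\pi^{(i)}=\pi^{(i')}$ almost surely, or the overlap $\sum_j\min\{\bar\pi^{(i)}_j(a),\bar\pi^{(i')}_j(a)\}$ tends to zero. Let $\pi^1,\ldots,\pi^r$ list the sequences $\pi^{(i)}$, $i\in\mathcal{I}$, without almost sure repetitions, and let $\bar\pi^1,\ldots,\bar\pi^r$ be their means. Put $j$ in $J_k(s)$ if $k$ is the smallest index that maximizes $\bar\pi^k_j(s)$. The mass of $\bar\pi^k(s)$ outside $J_k(s)$ is at most the sum of its overlaps with the other $r-1$ vectors. Therefore,
\begin{equation}\label{eq:jets}
\lim_{s\to\infty}\sum_{j\in J_k(s)}\bar\pi^k_j(s)=1,
\end{equation}
which gives (c).

\emph{Step 4: proof of (a).} Choose $\ell_0$ with $\varphi(\ell_0)\le\frac1{2n}$, and let $j_k(t)$ be the index of a largest entry of $\bar\pi^k(t+\ell_0)$. By Lemma~\ref{lem:energy}-(b) and \eqref{eq:piforget},
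\begin{equation}\label{eq:heavy}
\E[\pi^k_{j_k(t)}(t)\mid\F(t)]\ge\gamma^{\ell_0}/(2n).
\end{equation}
Fix a solution. The variable $c\triangleq\sum_j\pi^k_j(t)x_j(t)$ does not depend on $t$, and $Y(t)\triangleq\sum_j\pi^k_j(t)(x_j(t)-c)^2$ is non-increasing by Lemma~\ref{lem:energy}-(a). Take $i\in\mathcal{I}$ with $\pi^k=\pi^{(i)}$. By Step 3 and \eqref{eq:pure},
\[
\E[Y(u)]=\lim_{h\to\infty}\E[\sigma_i(b_h,u)]\le v(u)/\bar\nu_i.
\]
So the non-negative supermartingale $\E[Y(t)\mid\F(t)]$ tends to zero almost surely. Let $c(t)\triangleq\E[c\mid\F(t)]$. By L\'evy's theorem, $c(t)\to c$ and $\E[(c-c(t))^2\mid\F(t)]=\E[c^2\mid\F(t)]-c^2(t)\to0$ almost surely. Using \eqref{eq:heavy}, we conclude that
\[
\frac{\gamma^{\ell_0}}{2n}\big(x_{j_k(t)}(t)-c(t)\big)^2\le2\E[Y(t)\mid\F(t)]+2\E[(c-c(t))^2\mid\F(t)]\to0.
\]
Hence $x_{j_k(t)}(t)\to c$ almost surely. For $x(t)=\Phi(t,s)e_j$ we have $c=\pi^k_j(s)$, which proves (a).

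\emph{Step 5: proof of (b).} By \eqref{eq:lag}, Step 3, and the definition of $\mathcal{I}$, the variables
\[
Q_h(s)\triangleq\sum_{i\notin\mathcal{I}}\nu_i(h)+\sum_{i\in\mathcal{I}}\nu_i(h)\|\Phi_i(b_h+h,s)-\pi^{(i)}(s)\|_1
\]
tend to zero in $L^1$. Along a further subsequence, they tend to zero almost surely for all $s$. Fix a sample path on which this and \eqref{eq:dom} hold, and let $\pi'$ be any absolute probability sequence of that path. From $\pi'(s)=\sum_i\pi'_i(b_h+h)\Phi_i(b_h+h,s)$ and \eqref{eq:dom}, we get
\[
\Big\|\pi'(s)-\sum_{i\in\mathcal{I}}\pi'_i(b_h+h)\pi^{(i)}(s)\Big\|_1\le nQ_h(s)\to0.
\]
The total weight in this sum tends to one, so $\pi'(s)$ lies in the convex hull of $\pi^1(s),\ldots,\pi^r(s)$. By a diagonal argument, every limit point of $\Phi_i(t,s)$ as $t\to\infty$ is the value at $s$ of an absolute probability sequence. This proves (b).

\emph{Step 6: proof of (d).} By (a) and (b),
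\[
\lim_{t\to\infty}\kappa(\Phi(t,s))=\kappa_s\triangleq\sum_j\max_k\pi^k_j(s)\le r.
\]
The sequence $\kappa_s$ is non-decreasing, since $\max_k\pi^k_j(s)\le\sum_iw_{ij}(s+1)\max_k\pi^k_i(s+1)$. By (a), the convexity of $\kappa$, and bounded convergence,
\[
\sum_{k=1}^r\sum_{j\in J_k(s)}\bar\pi^k_j(s)\le\limsup_{t\to\infty}\kappa(\bP(t,s))\le\E[\kappa_s]\le r.
\]
The left-hand side tends to $r$ by \eqref{eq:jets}, and both equalities in (d) follow.

If the chain is ergodic in expectation, then (d) gives $r=1$. If $r=1$, then (b) shows that the chain is ergodic almost surely, and hence in expectation. If $r\ge2$, then almost surely $\kappa_s>1$ for some $s$, so the sample path is not ergodic. \qed

\noindent{\it Proof of Theorem \ref{thm:rate}:} Let $\eta=\theta/(16n^2)$, and take $\ell,C$ from Lemma~\ref{lem:decouple}. Choose $\ell'$ with $C\varphi(\ell')\le\eta$, then an integer $Q$ with $C\gamma^{-\ell'}/Q\le\eta^2$, and set $K=Q(\ell+\ell'+1)$. By the submultiplicativity of $\diam$ and the tower rule, it suffices to treat $k=K$. Let $\E'$ denote expectation conditioned on an arbitrary event of positive probability in $\F(s)$.

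Fix a solution started at time $s$. Let $\mu(u)=\frac1n\Phi^T(t,u)e$, and define $V$ as in Lemma~\ref{lem:energy}. Split the windows into $Q$ consecutive groups of equal size, and select the $(\ell+1)$th window $[a,b]$ of each group. The $Q$ intervals $[a-\ell,b+\ell']$ lie in $[s,t]$ and do not overlap. Since $V$ is non-increasing with values in $[0,1]$, one of them satisfies
\begin{equation}\label{eq:quiet}
\E'[V(a-\ell)-V(b+\ell')]\le1/Q.
\end{equation}
Let $\nu=\mu(b+\ell')$ and $\bar\nu=\E[\nu]$. Assumption~\ref{as:forget} gives $\|\E[\nu\mid\F(b)]-\bar\nu\|_1\le\varphi(\ell')$. Together with Lemma~\ref{lem:energy}-(a),(b) and \eqref{eq:quiet}, this yields
\[
\sum_i\bar\nu_i\E'[\sigma_i(b,a-\ell)]\le\varphi(\ell')+\gamma^{-\ell'}\E'\Big[\sum_i\mu_i(b)\sigma_i(b,a-\ell)\Big]\le\varphi(\ell')+\frac{\gamma^{-\ell'}}{Q}\le\frac{2\eta}{C}.
\]
Any two rows $i,i'$ of $\bP(b,a)$ have overlap at least $\theta$. So Lemma~\ref{lem:decouple} and the triangle inequality give
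\[
\theta\,\E'|x_i(b)-x_{i'}(b)|\le2\eta+C\,\E'[\sigma_i(b,a-\ell)+\sigma_{i'}(b,a-\ell)].
\]
Average this with the weights $\bar\nu_i\bar\nu_{i'}$, and let $c\triangleq\bar\nu^Tx(b)$. We get $\sum_i\bar\nu_i\E'|x_i(b)-c|\le6\eta/\theta$. Replacing $\bar\nu$ by $\nu$ inside the expectation costs at most $\varphi(\ell')\le\eta$. Replacing $x_i(b)$ by $x_i(b+\ell')$ then costs at most $(\gamma^{-\ell'}/Q)^{1/2}\le\eta$, by Lemma~\ref{lem:energy}-(a),(c) and \eqref{eq:quiet}. Therefore,
\[
\E'[\dd(x(t))]\le\E'\Big[\sum_i|x_i(t)-c|\Big]\le n\,\E'\Big[\sum_i\nu_i|x_i(b+\ell')-c|\Big]\le\frac{8n\eta}{\theta}=\frac1{2n}.
\]
Since $\diam(\Phi(t,s))\le\frac12\sum_j\dd(\Phi(t,s)e_j)$, we obtain $\E'[\diam(\Phi(t,s))]\le\frac14$. \qed

\section{Convergence Analysis of the Optimization Dynamics}\label{sec:opt}
We now add Assumptions \ref{as:f} and \ref{as:step}, and show that the solver follows the recursion \eqref{eq:central} over an infinite horizon. Merging every $K$ consecutive intervals $[t_k,t_{k+1}]$ into one preserves $\sum_kA_k^2<\infty$. So in proving Theorem~\ref{thm:opt} we may assume, by Theorem~\ref{thm:rate}, that
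\begin{equation}\label{eq:contract}
\E[\diam(\Phi(t_{k+1},t_k))\mid\F_k]\le\tfrac14,\qquad\text{where }\F_k\triangleq\F(t_k).
\end{equation}
Then $\Phi(t,s)\to e\pi^T(s)$ almost surely, where $\pi$ is an absolute probability sequence that has mean $\bar\pi$ and satisfies \eqref{eq:piforget}. In this section, $C$ denotes a constant that depends only on $L$ and $\sum_\ell\varphi(\ell)$, and may change from line to line.

\begin{lemma}\label{lem:shadow}
Let $\bx$ be a trajectory of \eqref{eq:solver} started no later than $t_{k_0}$, and let $d_k\triangleq\dd(\bx(t_k))$. Then $\E[d_k^2]\to0$. If $y$ is an $\F_{k_0}$-measurable trajectory of \eqref{eq:central} with $y(t_{k_0})=\bx_1(t_{k_0})$, then for all $\eps>0$,
\[
P\Big(\sup_{t\ge t_{k_0}}\max_i\|\bx_i(t)-y(t)\|>\eps\Big)\le\frac{C}{\eps^2}\Big(\E[d_{k_0}^2]+\sum_{k\ge k_0}A_k^2\Big).
\]
\end{lemma}
\pf Unrolling \eqref{eq:solver} gives $d_{k+1}\le\diam(\Phi(t_{k+1},t_k))d_k+2LA_k$. By \eqref{eq:contract}, $\E[d_{k+1}^2]\le\frac12\E[d_k^2]+8L^2A_k^2$. Hence
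\begin{equation}\label{eq:dsum}
\sum_{k\ge k_0}\E[d_k^2]\le2\E[d_{k_0}^2]+16L^2\sum_{k\ge k_0}A_k^2,
\end{equation}
which proves the first claim.

Let $z(t)\triangleq\sum_i\pi_i(t)\bx_i(t)$. This process need not be adapted, but it satisfies
\[
z(t+1)=z(t)-\alpha(t)\sum_i\pi_i(t+1)\bg_i(t).
\]
Write $\xi_k\triangleq\bx_1(t_k)$ and $y_k\triangleq y(t_k)$. Let $\delta_k\in\R^n$ be the $\F_k$-measurable vector with entries $\delta_{k,i}=f_i(\xi_k)-f_i(y_k)$. For $t\in[t_k,t_{k+1}]$, the points $\bx_i(t)$ and $z(t)$ are within $d_k+LA_k$ of $\xi_k$, and $y(t)$ is within $LA_k$ of $y_k$. The subgradient inequality and the Lipschitz continuity of $f_i$ then give
\[
\langle\bg_i(t),z(t)-y(t)\rangle\ge\delta_{k,i}-C(d_k+A_k),\qquad
\langle\tilde g_i(t),z(t)-y(t)\rangle\le\delta_{k,i}+C(d_k+A_k),
\]
and $|\delta_{k+1,i}-\delta_{k,i}|\le C(d_k+A_k)$. Expanding $\|z(t+1)-y(t+1)\|^2$ and summing over the interval, we get
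\begin{equation}\label{eq:block}
\|z(t_{k+1})-y_{k+1}\|^2\le\|z(t_k)-y_k\|^2-2\zeta_k^T\delta_k+CA_k(d_k+A_k),
\end{equation}
where $\zeta_k\triangleq\sum_{t=t_k}^{t_{k+1}-1}\alpha(t)(\pi(t+1)-\bar\pi(t+1))$.

The $\zeta_k$ need not be martingale differences, so we add a correction in the manner of Gordin \cite{Gordin}. Let $H_k\triangleq\sum_{l\ge k}\E[\zeta_l\mid\F_k]$. By \eqref{eq:piforget}, the bound $t_l-t_k\ge l-k$, and Young's convolution inequality,
\begin{equation}\label{eq:H}
\|H_k\|_1\le B_k\triangleq\sum_{l\ge k}A_l\varphi(l-k),\qquad\sum_{k\ge k_0}B_k^2\le C\sum_{k\ge k_0}A_k^2.
\end{equation}
Define
\[
U_k\triangleq\E[\|z(t_k)-y_k\|^2\mid\F_k]-2H_k^T\delta_k,\qquad \psi_k\triangleq d_k^2+A_k^2+B_k^2+B_{k+1}^2.
\]
Since $H_k=\E[\zeta_k+H_{k+1}\mid\F_k]$, inequality \eqref{eq:block} yields
\[
\E[U_{k+1}\mid\F_k]\le U_k+C(A_k+B_{k+1})(d_k+A_k)\le U_k+C\psi_k.
\]
Also, $\|z(t_k)-\xi_k\|\le d_k$ and $|H_k^T\delta_k|\le LB_k\|\xi_k-y_k\|$, so $U_k\ge\frac14\|\xi_k-y_k\|^2-C\psi_k$. For a large enough constant $C'$, the process
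\[
M_k\triangleq U_k+C'\sum_{l\ge k}\E[\psi_l\mid\F_k]
\]
is therefore a supermartingale with $M_k\ge\frac14\|\xi_k-y_k\|^2+\psi_k\geq0$. In particular, $\|\bx_i(t)-y(t)\|^2\le CM_k$ for $t\in[t_k,t_{k+1}]$. Finally, $\xi_{k_0}=y_{k_0}$ gives $U_{k_0}\le d_{k_0}^2$. By \eqref{eq:dsum} and \eqref{eq:H},
\[
\E[M_{k_0}]\le C\Big(\E[d_{k_0}^2]+\sum_{k\ge k_0}A_k^2\Big).
\]
The maximal inequality for non-negative supermartingales completes the proof. \qed

We pass from this estimate to convergence by the argument used for almost-orbits of evolution systems \cite{AP10}.

\medskip
\noindent{\it Proof of Theorem \ref{thm:opt}:} Suppose that (ii) holds, and let $\bx$ be a trajectory of \eqref{eq:solver}. For each large $k$, start \eqref{eq:central} from $\bx_1(t_k)$ at time $t_k$. Use subgradients of least norm, so that this trajectory is $\F_k$-measurable. Each of its sample paths converges to a point of $\mathcal{C}$. By Lemma~\ref{lem:shadow}, the probability that all the agents stay within $\eps$ of it tends to one as $k\to\infty$. So almost surely, for each rational $\eps>0$, there is $z_\eps\in\mathcal{C}$ with
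\[
\limsup_{t\to\infty}\max_i\|\bx_i(t)-z_\eps\|\le\eps.
\]
Then $\|z_\eps-z_{\eps'}\|\le\eps+\eps'$. Hence $z_\eps$ converges to some $z^*\in\mathcal{C}$ as $\eps\to0$, and $\bx_i(t)\to z^*$ for all $i$.

Conversely, suppose that (i) holds. Let $y$ be a deterministic trajectory of \eqref{eq:central}, and let $\eps>0$. Start \eqref{eq:solver} at time $t_k$ with every agent at $y(t_k)$, so that $d_k=0$. For large $k$, Lemma~\ref{lem:shadow} shows that the agents stay within $\eps$ of $y$ forever with positive probability. They also converge to a point of $\mathcal{C}$ almost surely. So there is $z_\eps\in\mathcal{C}$ with $\limsup_t\|y(t)-z_\eps\|\le\eps$, and we conclude as before. \qed

\noindent{\it Proof of Corollary \ref{cor:opt}:} We verify (ii), using the original times $t_k$ of Assumption~\ref{as:step}. For $v\in\mathcal{Z}$, the computation that gave \eqref{eq:block} gives
\[
\|y_{k+1}-v\|^2\le\|y_k-v\|^2-\tfrac2nA_k(F(y_k)-F(v))+2LD_k\|y_k-v\|+CA_k^2.
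\]
Bound $2\|y_k-v\|$ by $1+\|y_k-v\|^2$. Since $D_k$ and $A_k^2$ are summable, $\|y_k-v\|$ converges for every $v\in\mathcal{Z}$, and $\sum_kA_k(F(y_k)-F(v))<\infty$ (the deterministic case of \cite{RS71}). As $\sum_kA_k=\infty$, the bounded sequence $y_k$ has a limit point in $\mathcal{Z}$. Taking this point as $v$ shows that the whole sequence converges to it. Since $A_k\to0$, so does $y(t)$. \qed

The condition $\sum_kA_k^2<\infty$ cannot be dropped from Theorem~\ref{thm:opt}. Let $n=2$ and $f_1(z)=-f_2(z)=z$. Let both rows of $W(t)$ equal $(\frac13,\frac23)$, or both equal $(\frac23,\frac13)$, according to independent fair coins. Then \eqref{eq:central} is constant. The average of the two agents has independent increments $\pm\alpha(t)/3$, so it converges only if $\sum_t\alpha^2(t)<\infty$.

\section{Conclusion and Future Research}\label{sec:concl}
We proved that a random network with self-loops that forgets its past uniformly has a deterministic asymptotic cluster structure. Its expected transition matrices decide whether it reaches consensus and on what time-scale. Under Assumption~\ref{as:step}, they also decide whether the averaging-based solver converges to an optimizer. The equivalence for consensus holds at every rate of uniform forgetting and can fail at every rate of forgetting on average.

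The constant $K$ in Theorem~\ref{thm:rate} is very large, since our proof uses a lag at which $\varphi$ is of order at most $2^{-2^n}$. Its true dependence on $n$ remains open. We also do not know whether Theorem~\ref{thm:structure} holds for $\rho$-mixing networks, or whether Theorem~\ref{thm:opt} has a counterpart for non-convex objectives.

\appendix
\section*{Appendix}

\noindent{\it Proof of Proposition \ref{prop:sharp}:} Both constructions use an exchange of opinions that mixes them only slightly, in the spirit of the non-convergence example of \cite{Moreau}. Write $i\leftarrow j$ for the update $x_i\mapsto\eps x_i+(1-\eps)x_j$. Performing $3\leftarrow1$, then $1\leftarrow2$, then $2\leftarrow3$ gives the matrix
\[
P_\eps=\begin{bmatrix}\eps&1-\eps&0\\(1-\eps)^2&\eps&\eps(1-\eps)\\1-\eps&0&\eps\end{bmatrix}.
\]
The matrix $P_0$ swaps the opinions of agents $1$ and $2$, so all its powers have diameter one. Since $\|P_\eps-P_0\|_\infty\le4\eps$, any product of matrices $P_{\eps_k}$ has diameter at least $1-4\sum_k\eps_k$. Hence the chain $\{P_{\eps_k}\}$ is not ergodic if $\sum_k\eps_k<\infty$. The first column shows that $\Lambda(P_\eps)\ge\eps$ for $\eps\le\frac13$. Hence this chain is ergodic if $\eps_k\to0$ and $\sum_k\eps_k=\infty$. Call an update with $\eps=\frac12$ a \emph{half-step}. Repeating a half-step $h$ times gives the update with $\eps=2^{-h}$. In both parts, $\gamma=\frac12$ and we use the natural filtration.

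(a) Group the times into pairs. In each pair, an independent fair coin selects one time at which a prescribed half-step is made, and $W(t)=I$ at the other time. Thus $\varphi(\ell)=0$ for $\ell\ge1$. Round $k\ge1$ devotes $h_k=\lceil1.1\log_2(k+1)\rceil$ pairs to each of the three updates in turn. Its transition matrix is surely $P_\eps$ with $\eps=2^{-h_k}$, and these numbers are summable. On the other hand, each $\E[W(t)]$ is an update with $\eps=\frac34$. So the product of the expected matrices over round $k$ is $P_\eps$ with $\eps=(9/16)^{h_k}$. These numbers are not summable, because $1.1\log_2(16/9)<1$.

(b) Choose integers $N_h>h$ with $4/N_h\le\min_{\ell\le3h}\beta(\ell)$. Stage $h=1,2,\ldots$ consists of $N_h$ slots of length $3h$. Each slot of this stage is active with probability $1/N_h$, independently of all other slots. An active slot makes $h$ half-steps of each of the three updates in turn, so its transition matrix is $P_{2^{-h}}$. In an inactive slot, $W(t)=I$. The sum of $2^{-h}$ over all active slots has expectation $\sum_h2^{-h}<\infty$. Hence the chain is ergodic with probability zero.

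The expected transition matrix of stage $h$ is $\big(I+(P_{2^{-h}}-I)/N_h\big)^{N_h}$. It converges to $\exp(P_0-I)\ge\exp(-1)(I+P_0)$, whose first column is positive. The stages are independent, so $\bP$ factorizes at their boundaries. Therefore the chain is ergodic in expectation.

Finally, the matrices up to time $s$ and those after time $s+\ell$ depend on at most one common coin. Such a coin belongs to a stage with $3h>\ell$ and has bias $q=1/N_h$. The $\beta$-mixing coefficient is the total variation distance between the joint law of these two families and the product of their laws, so it is at most $2q(1-q)$. Likewise, the expectation of the left-hand side in Assumption~\ref{as:forget} is at most $4q(1-q)$. Both are at most $\beta(\ell)$. \qed

\noindent{\it Calculation for Example \ref{ex:burst}:} Here $\Lambda(\E[W(t)])=\frac12$, so Assumption~\ref{as:step} holds with $t_k=k$. Write $w_{12}(t)=(1+\xi(t))/4$ with $\xi(t)=\pm1$. The absolute probability sequence is stationary and satisfies
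\[
\pi_1(s)=\pi_1(s+1)\big(1-w_{12}(s+1)-w_{21}(s+1)\big)+w_{21}(s+1).
\]
Let $q\triangleq\E[\pi_1(s)\xi(s+1)]$. The vector $\pi(s+1)$ depends only on the matrices after time $s+1$, and $\xi$ is reversible, so $\E[\pi_1(s+1)\xi(s+1)]=\rho q$. Taking the expectation of the display, before and after multiplying it by $\xi(s+1)$, gives
\[
\bar\pi_1=\frac{\bar\pi_1}{2}-\frac{\rho q}{4}+\frac14,\qquad q=\frac{\rho q}{2}-\frac{\bar\pi_1}{4}.
\]
Solving these equations yields $\bar\pi_1=\frac{4-2\rho}{8-5\rho}$. \qed

\end{document}
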